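# The Price of Wald Inference in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The log of a bandit experiment is often analyzed by ordinary least squares, with the textbook Wald interval. Under a worst-case adaptive design in dimension $d$, this interval must be widened by a factor of order at least $\sqrt d$. Recent work has found bandit algorithms after which no widening is needed asymptotically. We determine how much regret such a guarantee costs.

Consider $T$ rounds with $K$ actions each, and let $k=\min\{d,\lfloor\log_2K\rfloor\}$. Allow the interval to be widened by a factor $\rho$ and to undercover by $\delta$, where $\tau=\rho^2-1+\delta\le d$. For large $d$ and $T$, the minimax regret is $d\sqrt{kT/\tau}$ up to logarithmic factors, compared with $\sqrt{dkT}$ without the constraint. The factor $\sqrt d$ can therefore be moved from the interval to the regret, but it cannot be removed.

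The lower bound applies to every algorithm, even with i.i.d. contexts that force exploration in every direction. The upper bound holds for arbitrary exogenous contexts and follows from a black-box perturbation of the rewards. For sub-Gaussian noise we also prove a Berry–Esseen bound whose trade-off with regret is optimal up to logarithmic factors.

## 1 Introduction

Since the work of Abe and Long (1999) and Auer (2002), the linear contextual bandit has been a standard model for personalized sequential decisions, such as news recommendation (Li et al., 2010) and treatment assignment. A bandit algorithm is built to keep regret small, but its log is later read as an experiment. An analyst wants a confidence interval for an average effect, or a comparison of two treatments. The analyst often has only the actions and the rewards, and uses standard regression software.

Suppose that in round $t$ the learner selects a feature vector $a_t$ from a set $\mathcal A_t\subset\mathbb R^d$ and observes $y_t=a_t^\top\theta+\varepsilon_t$, with noise of unit variance. Let $\hat\theta$ be the least-squares estimator and $V=\sum_{t\le T}a_ta_t^\top$. The Wald interval for a contrast $c^\top\theta$ is

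$$c^\top\hat\theta\ \pm\ z\sqrt{c^\top V^{-1}c},\tag{1}$$

where $z$ is a normal quantile. When actions depend on earlier rewards, (1) can fail. Widening it by a factor of order $\sqrt{d\log T}$ restores coverage (Abbasi-Yadkori et al., 2011), and some adaptive designs require this factor (Lattimore, 2023). It is known as the *price of adaptivity*.

Praharaj and Khamaru (2025a) asked whether a well-chosen algorithm can avoid this price and still have good regret. They gave such an algorithm for i.i.d. contexts and a finite class of experts, each with a nonsingular feature covariance. Fan et al. (2025) proved asymptotic normality after LinUCB on the unit ball, with an exploration coefficient much larger than $d^{5/2}$. Both arguments use the stability condition of Lai and Wei (1982), which requires $V$ to be nearly deterministic.

These results leave two questions open. Can (1) be made valid at low regret for general contexts? And how much extra regret is unavoidable? Stability is only a sufficient condition for (1), so lower bounds for stable algorithms do not answer the second question.

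We answer both. If (1) may be widened by a factor $\rho\ge1$ and may undercover by $\delta\ge0$, then for large $d$ and $T$ the minimax regret is

$$\widetilde\Theta\left(\sqrt{dkT}\cdot\sqrt{\frac{d}{\rho^2-1+\delta}}\right),\qquad 0<\rho^2-1+\delta\le d.\tag{2}$$

The first factor is the usual minimax regret, and the second is the price of inference. Our contributions are as follows.

- **A lower bound for all algorithms.** Low regret by itself forces least squares to be biased. After any algorithm with nearly minimax regret, there is an instance on which the estimate of a fixed contrast is wrong by $\widetilde\Omega(\sqrt d)$ standard errors with probability $0.9$. This happens already with two actions and i.i.d. contexts.
- **A matching upper bound.** We run any bandit algorithm on rewards with added Gaussian noise, and compute (1) from the original rewards. Under Gaussian noise, the guarantee needs no gap, margin, eigenvalue or stability condition.
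- **An optimal normal approximation.** Under sub-Gaussian noise, multiplying the regret bound by about $s$ gives Kolmogorov distance $O(\sqrt{d\log T}/s)$, plus the leverage term familiar from fixed designs. The dependence on $d$ and $s$ is optimal up to logarithms.

Section 2 gives the model, two examples and the algorithm. Section 3 states the main results, and Section 4 applies them. Notation and all proofs are in the appendices.

### 1.1 Related works

**Inference through stability.** Khamaru and Zhang (2024) verified the Lai–Wei condition for UCB, and Halder et al. (2026) obtained it by regularization. For LinUCB, besides Fan et al. (2025), Shen et al. (2026) established a directional form of stability, and Liu et al. (2026) treated small gaps. In the other direction, Praharaj and Khamaru (2025b) showed that a class of minimax-optimal optimistic algorithms is unstable. Chen and Lu (2026) and Wang et al. (2026) studied the trade-off between regret and the variability of pull counts in multi-armed bandits. Our constraint is on coverage itself.

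**Bias under adaptive sampling.** Nie et al. (2018) and Shin et al. (2019) explained the negative bias of sample means in bandits. Lattimore (2023) and Lin et al. (2023) constructed particular adaptive designs that inflate the error in one direction by $\sqrt d$. We show that for least squares this occurs under every regret-optimal algorithm. The device of computing the bias by averaging over a prior goes back to Woodroofe (1989). Debiased and reweighted estimators (Deshpande et al., 2018; Hadad et al., 2021) change the center of the interval, and our lower bound does not apply to them.

**Inference through randomization.** Tian and Taylor (2018) used randomized responses for selective inference. The Gaussian decomposition in our upper bound is that of Rasines and Young (2023) and Leiner et al. (2025). Neel and Roth (2018) controlled the bias of bandit data through differential privacy, and Russo and Zou (2016) bounded selection bias by mutual information. We combine these ideas with a martingale inequality of Lai and Wei (1982), and our lower bound shows that the resulting trade-off is essentially the best possible.

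## 2 Problem Setup

In round $t=1,\dots,T$, with $T\ge2$, the learner observes a context, represented by a nonempty compact set $\mathcal A_t\subset\mathbb R^d$. It chooses $a_t\in\mathcal A_t$ using the past and a private random seed. It then observes $y_t=a_t^\top\theta+\varepsilon_t$. The regret is

$$\mathrm{Reg}=\sum_{t=1}^T\max_{a\in\mathcal A_t}(a-a_t)^\top\theta .$$

**Assumption 1.** We have $\|\theta\|\le1$. Each $\mathcal A_t$ lies in the unit ball and has at most $K\in\{2,3,\dots,\infty\}$ elements. The context sequence, the noise sequence and the seed are mutually independent.

**Assumption 2.** The $\varepsilon_t$ are i.i.d. $\mathcal N(0,1)$.

Assumption 1 covers i.i.d. contexts and every deterministic context sequence. Assumption 2 is relaxed in Section 3.3. An *instance* consists of $\theta$ and the law of the context sequence. Throughout, $k=\min\{d,\lfloor\log_2K\rfloor\}$.

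Let $G=\sum_ta_ta_t^\top$. We set $V=G$ if $G\succeq T^{-1}I$, and $V=G+T^{-1}I$ otherwise. Define

$$\hat\theta=V^{-1}\sum_{t=1}^Ta_ty_t,\qquad Z_c=\frac{c^\top(\hat\theta-\theta)}{\|c\|_{V^{-1}}}\quad(c\ne0).$$

Thus $\hat\theta$ is exactly ordinary least squares unless the design is nearly singular. Fix $\alpha\in(0,1/4]$ and let $z=\Phi^{-1}(1-\alpha/2)>1$.

**Definition 2.1.** Let $\rho\ge1$ and $\delta\in[0,1/4]$. An algorithm is *$(\rho,\delta)$-valid* if, for every instance and every $c\ne0$,

$$\mathbb P(|Z_c|\le\rho z)\ge1-\alpha-\delta .$$

The *tolerance* is $\tau=\rho^2-1+\delta$. We write $R^*(\rho,\delta)$ for the infimum of the worst-case expected regret over $(\rho,\delta)$-valid algorithms, and $R_0$ for the infimum over all algorithms.

We use two known regret bounds, both valid under Assumption 1 with $1$-sub-Gaussian noise. The OFUL algorithm of Abbasi-Yadkori et al. (2011) has expected regret $O(d\sqrt T\log T)$. The variant of SupLinUCB due to Li et al. (2019) has expected regret $O(\sqrt{dT\log T\log K})\cdot\mathrm{poly}(\log\log(KT))$. Hence

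$$R_0=\widetilde O(\sqrt{dkT}).\tag{3}$$

Our lower bounds use two i.i.d. context laws.

**Example 2.2 (Stratified treatment).** For each $i\le d$, the sets $\{e_i\}$ and $\{0,e_i\}$ each occur with probability $1/(2d)$. Here $\theta_i$ is the effect of a treatment in stratum $i$. Half of the subjects are treated by default, and the learner decides for the rest. The contrast $c=(1,\dots,1)^\top$ is proportional to the average effect.

**Example 2.3 (Factorial treatments).** Fix $\kappa\in(0,1]$ and $J=\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. Let $\mathcal C_j$ be the set of $2^k$ vectors with entries $\pm k^{-1/2}$ on block $j$ and zeros elsewhere. Each $\{e_i\}$ occurs with probability $1/(2d)$, and each cube $\mathcal C_j$ with probability $\kappa k/(2d)$. With the remaining probability the set is $\{0\}$.

In both examples, for large $T$, every algorithm has $V\succeq(T/4d)I$ with high probability. The failures of coverage below are therefore not caused by a lack of exploration.

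Our upper bounds use the following procedure. It takes any base algorithm and a level $s>0$, and we write $\omega=\sqrt{1+s^2}$.

> **Reward perturbation.** In round $t$, play the action $a_t$ proposed by the base algorithm and record $(a_t,y_t)$. Draw an independent $\xi_t\sim\mathcal N(0,1)$, and return the reward $(y_t+s\xi_t)/\omega$ to the base algorithm.

The analyst uses only the recorded pairs $(a_t,y_t)$.

## 3 The Trade-off between Regret and Wald Inference

Our main result is the precise form of (2).

**Theorem 3.1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $\alpha$, such that if $d\ge C$, $0<\tau\le d$ and $T\ge Cd^3/(\tau\wedge1)^2$, then*

$$\frac1C\,d\sqrt{\frac{kT}{\tau}}\ \le\ R^*(\rho,\delta)\ \le\ C\sqrt{\frac{d\log T}{\tau}}\;R_0 .$$

*By (3), $R^*(\rho,\delta)=\widetilde\Theta(d\sqrt{kT/\tau})$.*

For the unwidened interval, the regret is multiplied by $\sqrt{d/\delta}$ up to logarithms. For $2\le\rho\le\sqrt d$, the product of the width inflation and the regret inflation is $\widetilde\Theta(\sqrt d)$. We do not determine the logarithmic factors or the smallest horizon at which this rate applies.

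### 3.1 Valid intervals by reward perturbation

Let $L=d\log(1+T^2)$.

**Theorem 3.2.** *Under Assumptions 1 and 2, there is a constant $C_\alpha$ such that, if $s^2\ge C_\alpha L/\tau$ and $T\ge C_\alpha/\tau$, then reward perturbation is $(\rho,\delta)$-valid for every base algorithm. Its expected regret at $\theta$ equals $\omega$ times the expected regret of the base algorithm at $\theta/\omega$.*

The proof is in Appendix B.1. Taking $s^2=C_\alpha L/\tau$ and using $\tau\le d\le L\le 3d\log T$ gives the upper bound in Theorem 3.1.

**Remark 3.3.** Perturbation does not stabilize the design. At $\theta=0$, the actions have exactly the same law as under the base algorithm. The design becomes nearly independent of the estimation error, which is enough for (1).

### 3.2 Lower bounds

**Theorem 3.4.** *Under Assumption 2, there is a constant $C$, depending only on $\alpha$, with the following property. Let $d\ge C$ and $K\ge2$. Each statement below holds under one of the context laws in Examples 2.2 and 2.3, even if the algorithm knows that law.*

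*(a) Let $\tau>0$ and $T\ge Cd^3/(\tau\wedge1)^2$. If $\mathbb P_\theta(|Z_c|\le\rho z)\ge1-\alpha-\delta$ for all $\|\theta\|\le1$ and $c\ne0$, then*

$$\sup_{\|\theta\|\le1}\mathbb E_\theta\mathrm{Reg}\ge\frac{d\sqrt{kT}}{C\sqrt\tau}.$$

*(b) Let $0<\delta\le1/C$ and $T\ge Cd^3/\delta^3$. If $\mathbb P_\theta(Z_c\le0)\le\frac12+\delta$ for all $\|\theta\|\le1$ and $c\ne0$, then*

$$\sup_{\|\theta\|\le1}\mathbb E_\theta\mathrm{Reg}\ge\frac{d\sqrt{kT}}{C\delta}.$$

Part (a) gives the lower bound in Theorem 3.1. The proof is in Appendix C. The difficulty is that the algorithm is arbitrary and could shape $V$ so as to cancel the bias.

We draw $\theta$ from a Gaussian prior with mean $\theta_0$. Given the data, $Z_c$ is then exactly Gaussian, with a mean governed by $c^\top V^{-1}(\theta-\theta_0)$. In Example 2.2, low regret nearly determines $V$, and the biases of the $d$ strata add up.

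In Example 2.3, low regret leaves $V$ largely undetermined. We therefore hide the contrast from the algorithm. We take $c=\theta_0=(\theta+\zeta)/2$, where $\zeta$ is an independent copy of $\theta$. Then

$$4c^\top V^{-1}(\theta-\theta_0)=\theta^\top V^{-1}\theta-\zeta^\top V^{-1}\zeta.\tag{4}$$

An algorithm with low regret must play actions aligned with $\theta$. It therefore measures that direction more precisely than the unrelated direction $\zeta$, and (4) is negative.

**Remark 3.5.** The lower bound concerns least squares on the unmodified log, with coverage required uniformly over $\theta$. An analyst who also has the $\xi_t$ can regress on $y_t-\xi_t/s$, as in Rasines and Young (2023). For Gaussian noise and an invertible design, this gives exact intervals with $\rho^2=1+s^{-2}$, so the regret factor is only $\sqrt{1+1/\tau}$. Theorem 3.4 shows that no data-collection rule achieves this for (1).

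### 3.3 Normal approximation for general noise

**Assumption 3.** The $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $\mathbb Ee^{x\varepsilon_t}\le e^{x^2/2}$ for all real $x$.

Even for a fixed design, normality now requires that no single observation dominate. Let $\ell=\max_t\|a_t\|_{V^{-1}}$ if $V=G$, and $\ell=1$ otherwise. Thus $\ell\le1$, and $\ell^2$ is the largest leverage when $V=G$. Let $\mathcal G$ be the $\sigma$-field generated by everything the base algorithm sees: the contexts, its seed and the perturbed rewards.

**Theorem 3.6.** *Under Assumptions 1 and 3, apply reward perturbation with $s\ge1$ to any base algorithm. For every $\mathcal G$-measurable $c\ne0$,*

$$\sup_{x\in\mathbb R}\big|\mathbb P(Z_c/\sigma\le x)-\Phi(x)\big|\le C_\sigma\Big(\frac{\sqrt L}{s}+\mathbb E\ell\Big),$$

*where $C_\sigma$ depends only on $\sigma$. With the base algorithms behind (3), the expected regret is $\widetilde O(s\sqrt{dkT})$.*

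The proof is in Appendix B.2. The contrast may be chosen by the base algorithm. For example, it may be the action recommended at the end of the experiment.

In the setting of Theorem 3.4(b), we have $\mathbb E\ell\le\sqrt{4d/T}+8d^2/T\le\delta$ (see Appendix C.1). Theorem 3.6 then gives Kolmogorov distance $O(\delta)$ with regret $\widetilde O(d\sqrt{kT}/\delta)$. Theorem 3.4(b) shows that this is optimal up to logarithms.

**Remark 3.7.** The variance can be estimated as usual. When $V=G$, the mean squared residual is

$$\hat\sigma^2=\frac1T\Big(\sum_t\varepsilon_t^2-\Big\|\sum_ta_t\varepsilon_t\Big\|_{V^{-1}}^2\Big).$$

Lemma E.1 gives $\mathbb E[|\hat\sigma^2-\sigma^2|;\,V=G]=O(T^{-1/2}+L/T)$.

## 4 Practical Examples

### 4.1 Regret-optimal algorithms

**Corollary 4.1.** *Under Assumption 2, there is a universal constant $C$ such that, for $d\ge C$, $T\ge d^3$ and $K\ge2$, one of the context laws in Examples 2.2 and 2.3 has the following property. Suppose an algorithm has expected regret at most $\Gamma\sqrt{dkT}$ for all $\|\theta\|\le1$, where $0<\Gamma\le\sqrt d/C$. Then there are fixed $\|\theta\|\le1$ and $c\neq0$ with*

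$$\mathbb P_\theta\Big(Z_c\le-\frac{3\sqrt d}{C\,\Gamma}\Big)\ge0.9 .$$

For $T$ polynomial in $d$, this applies with polylogarithmic $\Gamma$ to OFUL when $K\ge2^d$, and to the algorithm of Li et al. (2019) when $K\le2^d$.

Algorithms in the SupLinUCB family split their data so that fixed-design error bars can be used (Auer, 2002; Chu et al., 2011). Corollary 4.1 shows that those error bars fail for the pooled estimator, whichever regret-optimal algorithm collects the data.

The corollary also shows that the independence in Assumption 1 cannot be dropped. An environment that sees the rewards could offer only the action chosen by OFUL, and the learner could then do nothing to prevent the bias.

### 4.2 Stochastic contexts in fixed dimension

**Corollary 4.2.** *Fix $d$, $K<\infty$, $\sigma$ and $\gamma>0$. Under Assumptions 1 and 3, suppose the contexts are i.i.d. and $\mathbb E[|\mathcal A_1|^{-1}\sum_{a\in\mathcal A_1}aa^\top]\succeq\gamma I$. For every $s\ge1$, there is an algorithm with expected regret $\widetilde O(s\sqrt T)$ and*

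$$\sup_{\theta,\,c,\,x}\big|\mathbb P_\theta(Z_c/\sigma\le x)-\Phi(x)\big|=O\Big(\frac{\sqrt{\log T}}{s}+T^{-1/4}\Big).$$

Taking $s=\log T$ gives uniformly exact asymptotic coverage with regret $\widetilde O(\sqrt T)$, including at ties between actions.

At regret $\widetilde O(s\sqrt T)$, the Kolmogorov bound of Praharaj and Khamaru (2025a, Theorems 1 and 2) has a leading term of order $s^{-1/6}$. Their regret is measured against the best mixture of finitely many experts, while ours is measured against the best action in each round.

## A Notations

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|x\|_M^2=x^\top Mx$. The symbol $\succeq$ denotes the positive semidefinite order, and $e_1,\dots,e_d$ is the standard basis. The letter $W$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$. We write $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$ and $x\wedge y=\min\{x,y\}$. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log(dT)$.

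## B Proofs of the upper bounds

### B.1 Proof of Theorem 3.2

Define

$$u_t=\frac{\varepsilon_t+s\xi_t}{\omega},\qquad w_t=\frac{s\varepsilon_t-\xi_t}{\omega}.$$

These are independent standard normal variables, and $\varepsilon_t=(u_t+sw_t)/\omega$. The base algorithm receives $a_t^\top(\theta/\omega)+u_t$, so it faces the instance $\theta/\omega$. Regret is positively homogeneous in the parameter, which proves the regret identity.

The $\sigma$-field $\mathcal G$ is generated by the contexts, the seed and $u_1,\dots,u_T$. All actions are $\mathcal G$-measurable, and $(w_t)$ is independent of $\mathcal G$. We have

$$\hat\theta-\theta=V^{-1}\Big(\frac1\omega\sum_ta_tu_t-(V-G)\theta\Big)+\frac s\omega V^{-1}\sum_ta_tw_t .$$

Hence, given $\mathcal G$, $Z_c$ has law $\mathcal N(b,v)$, where

$$v=\frac{s^2}{\omega^2}\cdot\frac{c^\top V^{-1}GV^{-1}c}{c^\top V^{-1}c}\le1,\qquad |b|\le\frac1\omega\Big\|\sum_ta_tu_t\Big\|_{V^{-1}}+\frac1{\sqrt T}.$$

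The bound on $b$ uses Cauchy–Schwarz, $\|V-G\|\le1/T$ and $V\succeq T^{-1}I$. By Lemma E.1,

$$\mathbb Eb^2\le\frac{4L}{\omega^2}+\frac2T\le\frac{6\tau}{C_\alpha}.$$

For large $C_\alpha$, Lemma E.2 gives $(\rho,\delta)$-validity. ∎

### B.2 Proof of Theorem 3.6

Let $U_t=\varepsilon_t+s\xi_t$. The base algorithm faces the parameter $\theta/\omega$ with the $1$-sub-Gaussian noise $U_t/\omega$. This gives the regret bound.

The pairs $(\varepsilon_t,U_t)$ are i.i.d. and independent of the contexts and the seed. Let $P$ be the law of $\varepsilon_t$. Given $\mathcal G$, the $\varepsilon_t$ are therefore independent, with laws

$$P_t(dx)\propto\exp\Big(h_tx-\frac{x^2}{2s^2}\Big)P(dx),\qquad h_t=\frac{U_t}{s^2}.$$

Let $m_t$ and $v_t$ be the mean and variance of $P_t$. Note that $\sigma^2\le1$.

*Conditional means.* The Donsker–Varadhan inequality gives $xm_t\le\mathrm{KL}(P_t\|P)+x^2/2$ for all $x$. Hence $m_t^2\le2\,\mathrm{KL}(P_t\|P)$. In terms of mutual information,

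$$\mathbb Em_t^2\le2I(\varepsilon_t;U_t)\le2\,\mathbb E\,\mathrm{KL}\big(\mathcal N(\varepsilon_t,s^2)\,\|\,\mathcal N(0,s^2)\big)=\frac{\sigma^2}{s^2}.$$

Each $m_t$ is a centered function of $U_t$. By Lemma E.1, $Q=\|\sum_ta_tm_t\|_{V^{-1}}$ satisfies $\mathbb EQ\le\sqrt{2L}/s$.

*Conditional variances.* Let $H=\max_t|h_t|+s^{-2}$. The sub-Gaussian maximal inequality gives

$$\mathbb EH\le\frac{\omega\sqrt{2\log(2T)}+1}{s^2}\le\frac{C\sqrt L}{s}.$$

If $H\le1$, then

$$\big|e^{h_tx-x^2/(2s^2)}-1\big|\le H(|x|+x^2)e^{|x|}.$$

The normalizing constant of $P_t$ is at least $e^{-1/2}$, by Jensen's inequality. Also, $\int|x|^je^{|x|}P(dx)$ is bounded by a universal constant for $j\le5$. It follows that $|m_t|\le CH$ and $|v_t-\sigma^2|\le CH$, and that the third absolute central moment of $P_t$ is at most $C$.

*Normal approximation.* Suppose that $V=G$ and that $H$ is below a small constant depending on $\sigma$, so that every $v_t\ge\sigma^2/2$. Then $Z_c=\sum_tg_t\varepsilon_t$, with $\mathcal G$-measurable weights

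$$g_t=\frac{c^\top V^{-1}a_t}{\|c\|_{V^{-1}}},\qquad\sum_tg_t^2=1,\qquad|g_t|\le\ell .$$

Given $\mathcal G$, the mean of $Z_c$ is at most $Q$ in absolute value, and its variance is within $CH$ of $\sigma^2$. The third absolute central moments of the summands add up to at most $C\ell$. The Berry–Esseen theorem for independent summands gives

$$\sup_x\big|\mathbb P(Z_c/\sigma\le x\mid\mathcal G)-\Phi(x)\big|\le C_\sigma(\ell+H+Q).$$

In the remaining cases, either $\ell=1$ or $H$ is bounded below, so the same bound holds after enlarging $C_\sigma$. Taking expectations completes the proof. ∎

## C Proofs of the lower bounds

### C.1 The prior and the posterior

Fix $\eta\in(0,1)$, a target bias $b_0>0$, $d\ge 2$ and $T\ge d^3$. Put

$$\kappa=\frac{\eta}{400},\qquad\beta=\frac T{2d},\qquad\Delta^2=\frac d{\beta b_0^2}.$$

Draw $\theta\sim\mathcal N(0,\Delta^2I)$. There are two cases.

- **Case I: $\kappa k<1$.** Use Example 2.2. Set $c=(1,\dots,1)^\top$, $\theta_0=0$ and $\lambda=\Delta^{-2}$.
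- **Case II: $\kappa k\ge1$.** Use Example 2.3. Draw an independent copy $\zeta$ of $\theta$. Set $c=\theta_0=(\theta+\zeta)/2$ and $\lambda=2\Delta^{-2}$.

In both cases $c$ is a function of $\theta_0$, and $\theta\mid\theta_0\sim\mathcal N(\theta_0,\lambda^{-1}I)$. The context law depends only on $d$, $K$ and $\eta$. We run the algorithm with parameter $\theta$. In this appendix, $\mathbb P$ and $\mathbb E$ without a subscript include the prior.

Let $N_i$ be the number of rounds with $\mathcal A_t=\{e_i\}$, so that $\mathbb EN_i=\beta$. On the event $\mathcal E=\{\min_iN_i\ge\beta/2\}$, we have $V=G\succeq(\beta/2)I$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le4d/\beta=8d^2/T$. Markov's inequality gives $\mathbb P(\|\theta\|>1)\le d\Delta^2$. Therefore

$$\mathbb P(\mathcal E^c)+\mathbb P(\|\theta\|>1)\le q:=\frac{8d^2}T+\frac{2d^3}{Tb_0^2}.\tag{5}$$

Let $\mathcal D$ be the $\sigma$-field generated by $\theta_0$, the contexts, the seed and all pairs $(a_t,y_t)$. It contains $\mathcal E$. Define

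$$B=\frac{\lambda\,c^\top V^{-1}(\theta-\theta_0)}{\|c\|_{V^{-1}}},\qquad b=\mathbb E[B\mid\mathcal D].$$

**Lemma C.1.** *On $\mathcal E$, the law of $Z_c$ given $\mathcal D$ is $\mathcal N(b,v)$, where $1\le1/v\le1+4b_0^2/d$. Moreover,*

$$\mathbb E[(B-b)^2;\mathcal E]\le\frac{4b_0^2}{d},\qquad\mathbb E[b^2;\mathcal E]\le4b_0^2 .$$

*Proof.* Each action is a function of the contexts, the seed and the earlier rewards. The likelihood of $\theta$ is therefore proportional to $\prod_t\varphi(y_t-a_t^\top\theta)$. On $\mathcal E$, the posterior is

$$\theta\mid\mathcal D\sim\mathcal N\big(\mu,(V+\lambda I)^{-1}\big),\qquad(V+\lambda I)\mu=V\hat\theta+\lambda\theta_0 .$$

Thus $\hat\theta-\mu=\lambda V^{-1}(\mu-\theta_0)$. So $Z_c$ is conditionally normal, with mean $b$ and variance

$$v=\frac{c^\top(V+\lambda I)^{-1}c}{c^\top V^{-1}c}.$$

On $\mathcal E$ we have $\lambda\|V^{-1}\|\le2\lambda/\beta\le4b_0^2/d$, which gives the bounds on $v$.

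Since $(V+\lambda I)^{-1}\preceq\lambda^{-1}I$,

$$\mathrm{Var}(B\mid\mathcal D)\le\frac{\lambda\|V^{-1}c\|^2}{\|c\|_{V^{-1}}^2}\le\lambda\|V^{-1}\|\le\frac{4b_0^2}d .$$

Finally, Cauchy–Schwarz gives $B^2\le2\lambda^2\|\theta-\theta_0\|^2/\beta$ on $\mathcal E$. Hence $\mathbb E[b^2;\mathcal E]\le\mathbb E[B^2;\mathcal E]\le2\lambda d/\beta\le4b_0^2$. ∎

### C.2 Low regret forces bias

**Proposition C.2.** *For each $\eta\in(0,1)$ there is $d_\eta$ with the following property. Suppose that $d\ge d_\eta$, $T\ge d^3$, $q\le\eta/4$, and*

$$\sup_{\|\theta\|\le1}\mathbb E_\theta\mathrm{Reg}\le\frac{\eta\kappa}{60}\cdot\frac{d\sqrt{kT}}{b_0}.\tag{6}$$

*Then the event $\mathcal E'=\mathcal E\cap\{b\le-b_0/100\}$ has probability at least $1-\eta$.*

*Proof.* We write $o_P(1)$ for a quantity that tends to zero in probability as $d\to\infty$, uniformly in $T\ge d^3$, $K$, $b_0$ and the algorithm.

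There are at most $2d$ possible contexts other than $\{0\}$. Each has expected count at least $\beta\ge d^2/2$. By Chebyshev's inequality and a union bound, the largest relative deviation of these counts from their means is $o_P(1)$.

Since $d\sqrt{kT}/b_0=\sqrt{2k}\,\beta d\Delta$, Markov's inequality, (5) and (6) show that

$$\mathrm{Reg}\le\tfrac1{10}\,\kappa\sqrt k\,\beta d\Delta\tag{7}$$

with probability at least $1-\eta\sqrt2/6-q\ge1-\eta/2$.

*Case I.* Let $N_i'$ be the number of rounds with $\mathcal A_t=\{0,e_i\}$, and let $n_i$ be the number of these in which $e_i$ is chosen. Put $n_i^*=N_i'\mathbf 1\{\theta_i>0\}$. On $\mathcal E$,

$$V=\mathrm{diag}(N_i+n_i),\qquad\mathrm{Reg}=\sum_i|\theta_i|\,|n_i-n_i^*| .$$

Consequently,

$$c^\top V^{-1}\theta\le\sum_i\frac{\theta_i}{N_i+n_i^*}+\frac{\mathrm{Reg}}{\min_iN_i^2}.$$

Uniformly in $i$, the denominator $N_i+n_i^*$ is $(2+o_P(1))\beta$ if $\theta_i>0$, and $(1+o_P(1))\beta$ otherwise. By the law of large numbers, the sum equals

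$$\Big(-\frac1{2\sqrt{2\pi}}+o_P(1)\Big)\frac{d\Delta}\beta .$$

Here $\kappa\sqrt k\le1$. So under (7), the regret term is at most $(0.1+o_P(1))d\Delta/\beta$. Since $1/(2\sqrt{2\pi})>0.199$, we obtain $c^\top V^{-1}\theta\le-d\Delta/(12\beta)$ with probability at least $1-\eta/2-o(1)$. Together with $\|c\|_{V^{-1}}\le\sqrt{2d/\beta}$, this gives

$$B\le-\frac1{12\sqrt2}\sqrt{\frac d{\beta\Delta^2}}\le-\frac{b_0}{17}.$$

*Case II.* Let $n=\kappa k\beta\ge\beta$ be the expected count of each cube, and let $p=Jk\ge d/2$. Let $S$ be the set of rounds in which a cube is offered. Define

$$A=\sum_{t\in S}a_ta_t^\top,\qquad\Pi=A(A+\beta I)^{-1}.$$

On $\mathcal E$ we have $V=A+\mathrm{diag}(N_i)$. Since $I-\Pi=\beta(A+\beta I)^{-1}$, the resolvent identity gives

$$\|\beta V^{-1}-(I-\Pi)\|\le\frac{\max_i|N_i-\beta|}{\min_iN_i}=o_P(1).$$

Both $\|\theta\|^2$ and $\|\zeta\|^2$ equal $(1+o_P(1))d\Delta^2$. By (4),

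$$4\beta\,c^\top V^{-1}(\theta-\theta_0)=\zeta^\top\Pi\zeta-\theta^\top\Pi\theta+o_P(1)\,d\Delta^2.\tag{8}$$

We bound the two quadratic forms in turn. The run of the algorithm is independent of $\zeta$, so

$$\mathbb E\,\zeta^\top\Pi\zeta=\Delta^2\,\mathbb E\,\mathrm{tr}\,\Pi\le\frac{\Delta^2\,\mathbb E|S|}\beta=\frac{\Delta^2Jn}\beta\le\kappa d\Delta^2 .$$

Hence $\zeta^\top\Pi\zeta\le d\Delta^2/100$ with probability at least $1-100\kappa=1-\eta/4$.

The best mean reward in $\mathcal C_j$ is $k^{-1/2}\sum_{i\in\text{block }j}|\theta_i|$. The best total over $S$ is therefore

$$\big(\sqrt{2/\pi}+o_P(1)\big)\frac{np\Delta}{\sqrt k}.$$

The right side of (7) is at most $0.2\,np\Delta/\sqrt k$. So under (7), apart from an event of probability $o(1)$,

$$\sum_{t\in S}a_t^\top\theta\ge\frac{np\Delta}{2\sqrt k}.$$

With probability $1-o(1)$, each cube occurs at most $1.1n$ times, and then $|S|\le1.1Jn$. The matrix $A$ is block diagonal, and the trace of each block is the count of its cube. So $\|A\|\le1.1n$ and $\Pi\succeq A/(2.1n)$. By Cauchy–Schwarz,

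$$\theta^\top\Pi\theta\ge\frac{\big(\sum_{t\in S}a_t^\top\theta\big)^2}{2.1\,n\,|S|}\ge\frac{p\Delta^2}{9.24}\ge\frac{d\Delta^2}{20}.$$

Thus (8) is at most $-d\Delta^2/30$ with probability at least $1-3\eta/4-o(1)$.

Also, $\|c\|^2=(\frac12+o_P(1))d\Delta^2$ and $\|V^{-1}\|\le(1+o_P(1))/\beta$. So $\|c\|_{V^{-1}}\le\Delta\sqrt{d/\beta}$ with probability $1-o(1)$. On these events,

$$B\le-\frac2{\Delta^2}\cdot\frac{d\Delta^2}{120\beta}\cdot\frac{\sqrt\beta}{\Delta\sqrt d}=-\frac{b_0}{60}.$$

*Both cases.* We have shown that $B\le-b_0/60$ with probability at least $1-3\eta/4-o(1)$. Moreover, $\mathbb P(\mathcal E^c)\le8/d$, and Lemma C.1 gives $b=B+o_P(1)\,b_0$. The claim follows for large $d$. ∎

### C.3 Proof of Theorem 3.4

**Part (a).** The function $\psi(x)=\mathbb P(|x+W|\le z)$ is even and strictly decreasing in $|x|$. It satisfies $\psi(0)=1-\alpha$ and $\psi''(0)=-2z\varphi(z)<0$. So there is $c_1\in(0,1)$, depending only on $\alpha$, with

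$$\psi(x)\le1-\alpha-c_1(x^2\wedge1).$$

Set

$$\tau_0=\frac{c_1}{2(z+3)},\qquad M=(z+1)^2\Big(1+\frac1{\tau_0}\Big),\qquad\eta=\frac18,\qquad b_0=100\sqrt{M\tau}.$$

For large $C$, the hypotheses give $d\ge\max\{d_\eta,4\cdot10^4M\}$, $T\ge d^3$ and $q\le(\tau\wedge1)/32$. It suffices to show that (6) fails. Suppose that it holds. Then $\mathbb P(\mathcal E')\ge7/8$, and $b\le-\sqrt{M\tau}$ on $\mathcal E'$.

Given $(\theta,\theta_0)$, the contrast is fixed and the data have law $\mathbb P_\theta$. The coverage assumption and (5) therefore imply

$$\mathbb P(|Z_c|\le\rho z,\ \mathcal E)\ge1-\alpha-\delta-q.\tag{9}$$

First let $\tau\le\tau_0$. Lemma C.1 gives $1/v\le1+\tau$ on $\mathcal E$, and hence $\rho/\sqrt v\le1+\tau$. On $\mathcal E$,

$$\mathbb P(|Z_c|\le\rho z\mid\mathcal D)\le\psi\Big(\frac b{\sqrt v}\Big)+\frac{2z\tau}{\sqrt{2\pi}}\le1-\alpha-c_1(b^2\wedge1)+z\tau .$$

On $\mathcal E'$ we have $b^2\wedge1\ge\tau/\tau_0$. The left side of (9) is thus at most

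$$1-\alpha+z\tau-\tfrac74(z+3)\tau<1-\alpha-2\tau .$$

This contradicts (9), because $\delta+q<2\tau$.

Now let $\tau>\tau_0$. Then

$$\rho z+1\le(z+1)\sqrt{1+\tau}\le\sqrt{M\tau}.$$

Since $v\le1$, the conditional coverage on $\mathcal E'$ is at most $\Phi(-1)<1/6$. The left side of (9) is at most $1/6+1/8$, while the right side is at least $1/2-1/32$. This is again a contradiction.

**Part (b).** Take $\eta=10^{-8}$ and $b_0=1600\,\delta$. For large $C$, we have $b_0\le1$, $d\ge\max\{d_\eta,2\}$, $T\ge d^3$ and $q\le\delta\wedge(\eta/4)$. Suppose that (6) holds.

On $\mathcal E$, Lemma C.1 gives $1/4\le v\le1$ and $\mathbb P(Z_c\le0\mid\mathcal D)=\Phi(-b/\sqrt v)$. This probability is always at least $\frac12-|b|$. On $\mathcal E'$ it is at least $\frac12+b_0/300$, because $\Phi(x)\ge\frac12+x/3$ on $[0,1]$.

By Cauchy–Schwarz and Lemma C.1, $\mathbb E[|b|;\mathcal E\setminus\mathcal E']\le2b_0\sqrt\eta$. Therefore

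$$\mathbb P(Z_c\le0)\ge\frac{1-q}2+\frac{(1-\eta)b_0}{300}-2b_0\sqrt\eta\ge\frac12-\frac\delta2+\frac{b_0}{400}>\frac12+2\delta .$$

The hypothesis and (5) give $\mathbb P(Z_c\le0)\le\frac12+\delta+q\le\frac12+2\delta$. This contradiction shows that (6) fails. ∎

## D Proofs of the results in Section 4

### D.1 Proof of Corollary 4.1

Take $\eta=1/50$ and $C\ge\max\{d_\eta,\,36000/(\eta\kappa)\}$. Let $b_0=600\sqrt d/(C\Gamma)\ge600$. Then (6) holds, and $q\le8/d+2/b_0^2\le\eta/4$.

On $\mathcal E'$, the conditional probability that $Z_c>-b_0/200$ is at most $\Phi(-3)<0.002$. By Proposition C.2 and (5),

$$\mathbb P\big(Z_c\le-b_0/200,\ \|\theta\|\le1\big)\ge1-\eta-0.002-q>0.9 .$$

Conditioning on $(\theta,\theta_0)$ yields a fixed pair $(\theta,c)$ with the stated property. ∎

### D.2 Proof of Corollary 4.2

Let the base algorithm play uniformly at random for $n=\lceil\sqrt T\rceil$ rounds and then start the algorithm of Li et al. (2019). Its expected regret is $\widetilde O(\sqrt T)$, so the perturbed algorithm has expected regret $\widetilde O(s\sqrt T)$.

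The first $n$ matrices $a_ta_t^\top$ are i.i.d., with Frobenius norm at most one and mean at least $\gamma I$. By Chebyshev's inequality, $G\succeq(\gamma n/2)I$ except with probability at most $4/(\gamma^2n)$. For large $T$ this gives

$$\mathbb E\ell\le\sqrt{\frac2{\gamma n}}+\frac4{\gamma^2n}=O(T^{-1/4}).$$

Theorem 3.6 completes the proof. ∎

## E Auxiliary Lemmas

The first lemma is an expectation form of an argument of Lai and Wei (1982).

**Lemma E.1.** *Let $(\mathcal F_t)$ be a filtration, and let $a_t$ be $\mathcal F_{t-1}$-measurable with $\|a_t\|\le1$. Let $(m_t)$ be martingale differences with $\mathbb E[m_t^2\mid\mathcal F_{t-1}]\le\nu$. Then*

$$\mathbb E\Big\|\sum_{t=1}^Ta_tm_t\Big\|_{V^{-1}}^2\le2\nu L .$$

*Proof.* Put $\Lambda_t=T^{-1}I+\sum_{i\le t}a_ia_i^\top$ and $X_t=\sum_{i\le t}a_im_i$. The matrix $\Lambda_t$ is $\mathcal F_{t-1}$-measurable, and $\Lambda_t\succeq\Lambda_{t-1}$. Hence

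$$\mathbb E\big[\|X_t\|_{\Lambda_t^{-1}}^2\mid\mathcal F_{t-1}\big]\le\|X_{t-1}\|_{\Lambda_{t-1}^{-1}}^2+\nu\|a_t\|_{\Lambda_t^{-1}}^2 .$$

Moreover,

$$\|a_t\|_{\Lambda_t^{-1}}^2=1-\frac{\det\Lambda_{t-1}}{\det\Lambda_t}\le\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}}.$$

Summing over $t$ gives $\mathbb E\|X_T\|_{\Lambda_T^{-1}}^2\le\nu d\log(1+T^2)$. The definition of $V$ ensures that $V\succeq\Lambda_T/2$. ∎

**Lemma E.2.** *There is $c_\alpha>0$ with the following property. Suppose that, given some $\sigma$-field, $Z$ has law $\mathcal N(b,v)$ with $0\le v\le1$, and that $\mathbb Eb^2\le c_\alpha\tau$. Then $\mathbb P(|Z|>\rho z)\le\alpha+\delta$.*

*Proof.* Define

$$\rho_0^2=\frac2{\alpha z^2},\qquad c'=\frac{2z\varphi(\rho_0z)}{\rho_0+1},\qquad c_\alpha=\min\Big\{1,\ c',\ \frac{\alpha z^2}2\Big\}.$$

If $\rho\ge\rho_0$, then Markov's inequality and $\tau\le\rho^2$ give

$$\mathbb P(|Z|>\rho z)\le\frac{1+c_\alpha\tau}{\rho^2z^2}\le\alpha .$$

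Suppose that $\rho<\rho_0$. The function $f(x)=\Phi(x-\rho z)+\Phi(-x-\rho z)$ is even and satisfies $|f''|\le1/2$. So $f(x)\le f(0)+x^2/4$.

If $|b|\le\rho z$, the conditional probability that $|Z|>\rho z$ is at most $f(b)$, because $v\le1$. If $|b|>\rho z$, it is at most $1\le b^2$. Hence

$$\mathbb P(|Z|>\rho z)\le2\Phi(-\rho z)+\mathbb Eb^2\le\alpha-c'(\rho^2-1)+c_\alpha\tau\le\alpha+\delta .\qquad∎$$
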